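# Confidence Intervals with Exact Coverage for the Interquartile Mean of a Bounded Distribution

Claude

*Autonomous unpublished manuscript*

## Summary

Confidence intervals for the interquartile mean (IQM) either attain their confidence level approximately, as the bootstrap aims to do, or guarantee at least that level, as the intervals of Burushkina & Thomas (2026) do. We ask whether a confidence bound can attain its level *exactly*, for every distribution on a known bounded interval. It can, if the number of runs is random. We construct such bounds and determine how heavy the tail of the number of runs must be.

## Contribution(s)

1. For independent and identically distributed (i.i.d.) scores in $[0,1]$, we construct a randomized sequential estimator of the IQM whose error has the same known, nearly normal law under every distribution. It gives fixed-width intervals with exact coverage. Its number of runs $N$ satisfies $\Pr(N>n)=O(n^{-1/2})$ always. When the distribution is smooth near its quartiles, $\Pr(N>n)=O(n^{-5/4})$, and for narrow intervals $\mathbb EN$ can be brought within any factor greater than one of what the normal approximation requires.

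   **Context:** The stopping rule follows the envelope method of Nacu & Peres (2005) and Łatuszyński et al. (2011). The envelopes, which are what give a finite and nearly efficient $\mathbb EN$, are new. Our constants are not optimized or computed numerically.

2. We prove that both exponents are optimal. Every exact one-sided bound that is not vacuous on uniform data has $\mathbb E\sqrt N=\infty$ at some distribution, and $\Pr(N>n)\ge n^{-5/4-o(1)}$ at some smooth distribution.

   **Context:** An obstruction for fixed sample sizes is to be expected from Hirano & Porter (2012), and the exponent $1/2$ has an analogue in coin simulation. We know of no precedent for the exponent $5/4$.

## Abstract

We study confidence bounds for the interquartile mean whose coverage equals the confidence level for every distribution on $[0,1]$, given i.i.d. runs. We construct such bounds using randomization and a random number of runs $N$. The tail of $N$ is $O(n^{-1/2})$ for all distributions, and $O(n^{-5/4})$ for those with a positive Lipschitz density near the quartiles. For the latter, the asymptotic trade-off between width and expected number of runs can be made arbitrarily close to that of the normal approximation. No exact one-sided bound improves either exponent, unless it is vacuous on uniform data. Thus, over smooth distributions, exact coverage is compatible with a finite mean number of runs but not with a finite variance.

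## 1 Introduction

Since Agarwal et al. (2021), the IQM has been a standard summary of performance in reinforcement learning (RL). Burushkina & Thomas (2026) treated it as a parameter of the score distribution and showed empirically that percentile bootstrap intervals can cover it too rarely. They then derived bounds with guaranteed coverage from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

Their guarantee is an inequality, and it can be loose. For uniform scores, the coverage of their one-sided 95% bound tends to about 99.9% (Section 6). For the two parameters between which the IQM is a compromise, equality is attainable. Randomizing between adjacent order statistics gives an exact bound for the median of a continuous distribution. Randomly rounding the scores to $0$ or $1$ and using a randomized binomial limit gives one for a bounded mean. We therefore ask:

> Can a confidence bound for the IQM have coverage exactly $1-\delta$ for every distribution on $[0,1]$, and how many runs does that take?

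The answer depends on the shape of the distribution at its quartiles. The Beta distributions tested by Burushkina & Thomas are smooth there. Their main example of bootstrap failure has a gap in its support at the first quartile. For our procedure, the two cases behave as follows.

| Distribution at the quartiles | $\mathbb EN^p<\infty$ | $\mathbb EN^p=\infty$ |
|---|---|---|
| gap | $p<1/2$ | $p\ge1/2$ |
| smooth | $p<5/4$ | $p>5/4$ |

**Summary of contributions (in order of presentation).** (Contribution 2) Section 4 shows that the last column applies, at some distribution of each type, to every exact bound that is not vacuous on uniform data. (Contribution 1) Section 5 constructs a procedure that attains the middle column.

## 2 Background and Notation

**The IQM.** Let $\mathcal F$ be the set of cumulative distribution functions (CDFs) of distributions on $[0,1]$. Other known bounds reduce to this case by rescaling. The runs $X_1,X_2,\dots$ are i.i.d. with CDF $F\in\mathcal F$, and $F_n$ is the empirical CDF of $n$ runs. Let $Q_F(t):=\min\{x:F(x)\ge t\}$ and $\operatorname{cl}(t):=\min\{\max\{t,1/4\},3/4\}$. The letter $\tau$ always ranges over $\{1/4,3/4\}$. The definition of Burushkina & Thomas can be written as

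$$\operatorname{IQM}(F)=2\int_{1/4}^{3/4}Q_F(t)\,dt=2\int_0^1\Big(\tfrac34-\operatorname{cl}(F(x))\Big)dx.\tag{1}$$

With $Q_1:=Q_F(1/4)$ and $Q_3:=Q_F(3/4)$, define

$$\sigma^2(F):=4\operatorname{Var}\big(\min\{\max\{X_1,Q_1\},Q_3\}\big)=8\iint_{Q_1\le x<y<Q_3}F(x)(1-F(y))\,dx\,dy\le1.\tag{2}$$

**Types of distributions.** We say that $F$:

- *has a gap* if it equals $1/4$, or equals $3/4$, on an interval of positive length;
- is *smooth* if it has a positive Lipschitz density in neighborhoods of $Q_1$ and $Q_3$;
- is *regular* if, for both $\tau$, there is $b_\tau\ge0$ with $Q_F(t)=Q_F(\tau)+b_\tau(t-\tau)+O((t-\tau)^2)$.

Smooth distributions are regular, as are finitely supported distributions without a gap. For smooth $F$, $\sqrt n(\operatorname{IQM}(F_n)-\operatorname{IQM}(F))$ is asymptotically normal with variance $\sigma^2(F)$ (Stigler, 1973).

**Procedures and exact coverage.** A *procedure* observes runs one at a time and may use independent auxiliary randomness. It stops at a stopping time $N$, finite almost surely under every $F\in\mathcal F$, and returns a real number. For $\delta\in(0,1)$, its output $L$ is an *exact lower bound* if

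$$\Pr\nolimits_F\big(L\le\operatorname{IQM}(F)\big)=1-\delta\qquad\text{for all }F\in\mathcal F.$$

Upper bounds are symmetric. Returning $0$ with probability $1-\delta$ and $2$ otherwise is exact but vacuous. We call $L$ *informative* if $\Pr(0<L<1)>0$ when the runs are uniform on $[0,1]$.

**Known inequalities.** We use the following two results.

**Property 1 (DKW inequality; Massart, 1990).** For all $t>0$, $\Pr(\sqrt n\,\|F_n-F\|_\infty>t)\le2e^{-2t^2}$.

**Property 2 (Davis, 1970).** There is an absolute constant $C$ such that every martingale $(S_k)$ with $S_0=0$ and differences $d_k$ satisfies $\mathbb E\sup_k|S_k|\le C\,\mathbb E(\sum_kd_k^2)^{1/2}$.

## 3 Related Work

**Intervals with guaranteed or asymptotic coverage (not exact).** The bounds of Burushkina & Thomas (2026) come from a confidence band for the CDF. Snell et al. (2023) use non-uniform bands to bound averages of quantiles. Ming et al. (2026) obtain guaranteed coverage together with asymptotic efficiency for a bounded mean. For trimmed means, Stigler (1973) showed that gaps destroy asymptotic normality, and Gribkova & Helmers (2008) showed that they make the usual bootstrap inconsistent.

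**Exact intervals (not for the IQM).** Exact randomized intervals are known for a binomial parameter (Stevens, 1950) and for quantiles of continuous distributions (Zieliński & Zieliński, 2005). The classical precedent for our construction is the two-stage procedure of Stein (1945). For normal data with unknown variance, it uses a random sample size to obtain an error with a known law. The nonparametric fixed-width intervals of Chow & Robbins (1965) have only asymptotic coverage.

**Impossibility results (for fixed sample sizes).** Under regularity conditions, Hirano & Porter (2012) rule out locally asymptotically quantile-unbiased estimation of nondifferentiable functionals. Casalaina-Martin et al. (2017) obstruct elicitation from a fixed number of observations by exhibiting level sets that oscillate too often to be algebraic. Section 4.3 uses a quantitative form of that idea.

**Exact simulation from coin flips.** Keane & O'Brien (1994) determined when a coin with bias $f(p)$ can be simulated from a coin with unknown bias $p$. For $f$ bounded away from $0$ and $1$, Nacu & Peres (2005) obtained tails $O(n^{-1/2})$ for Lipschitz $f$ and $O(n^{-1})$ for twice continuously differentiable $f$. Holtz et al. (2011) related tail exponents to Hölder smoothness. Łatuszyński et al. (2011) expressed the envelope method through reverse-time martingales. Our parameter is an entire distribution, and the exponent $5/4$ comes from perturbations whose shape changes with the number of runs.

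## 4 The Number of Runs Required for Exact Coverage

### 4.1 Lower Bounds

Let $\theta=\operatorname{IQM}(F)$. We call $L$ *responsive at $F$* if there are $c,r_0>0$ such that

$$\Pr\nolimits_G(\theta-r<L\le\theta)\ge cr\quad\text{and}\quad\Pr\nolimits_G(\theta<L\le\theta+r)\ge cr$$

for all $r\in(0,r_0]$ and all $G$ whose density with respect to $F$ lies in $[1/2,2]$. For example, if $L-\operatorname{IQM}(G)$ has the same positive continuous density under every $G$, then $L$ is responsive at every $F$.

**Theorem 1 (Lower Bounds at a Given Distribution).** *Let $L$ be an exact lower bound that is responsive at $F$.*

*(a) If $F$ has a gap, then $\mathbb E_F\sqrt N=\infty$.*

*(b) If $F$ is smooth, then $\Pr_F(N>n)\ge n^{-5/4-o(1)}$ as $n\to\infty$.*

**Theorem 2 (Lower Bounds for Every Informative Procedure).** *Every informative exact lower bound is responsive at some distribution with a gap and at some smooth distribution. In particular, none uses a fixed number of runs, none has $\mathbb E_FN<\infty$ for all $F$, and none has $\mathbb E_FN^2<\infty$ for all smooth $F$.*

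**Main idea:** Exactness forces $\Psi(G):=\Pr_G(L\le\theta)$ to reproduce every corner and ripple of the IQM as a function of $G$. A procedure that usually stops early makes $\Psi$ too smooth to do so.

Specifically, exactness and responsiveness give, for $0\le r\le r_0$,

$$\begin{aligned}\operatorname{IQM}(G)\ge\theta+r&\implies\Psi(G)\le1-\delta-cr,\\ \operatorname{IQM}(G)\le\theta-r&\implies\Psi(G)\ge1-\delta+cr.\end{aligned}\tag{3}$$

We write $X_i=Q_F(U_i)$ and perturb the law of $U_i$ away from uniform. If $U_i$ has CDF $\Gamma$ with density in $[1/2,2]$, then $X_i$ has CDF $G=\Gamma\circ F$, and (3) applies. Let $\nu$ be the image under $F$ of Lebesgue measure on $[0,1]$. By (1),

$$\operatorname{IQM}(\Gamma\circ F)-\theta=-2\int\big[\operatorname{cl}(\Gamma(t))-\operatorname{cl}(t)\big]\,\nu(dt).\tag{4}$$

Constants in this section may depend on $F$ and on the procedure.

### 4.2 Proof of Theorem 1(a)

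Suppose first that $g:=\nu(\{3/4\})>0$. Choose a Lipschitz function $H$ that vanishes on $[0,1/4]$ and at $1$, with $H(3/4)=1$ and $\int_{(1/4,3/4)}H\,d\nu=0$. The last condition is arranged by subtracting a multiple of a Lipschitz function that is positive on $(1/4,3/4)$ and zero elsewhere.

For small $|h|$, let $\Gamma_h(t)=t+hH(t)$ and $\Psi(h)=\Psi(\Gamma_h\circ F)$. The integrand in (4) is zero on $[0,1/4]$ and at most $hH$ on $(1/4,3/4)$. It equals $\min\{h,0\}$ at $3/4$ and is nonpositive above $3/4$. Hence $\operatorname{IQM}(\Gamma_h\circ F)\ge\theta+2g\max\{-h,0\}$, and (3) gives

$$|\Psi(h)+\Psi(-h)-2\Psi(0)|\ge2cg|h|.\tag{5}$$

If instead $g:=\nu(\{1/4\})>0$, exchange the roles of the quartiles. Then $\operatorname{IQM}(\Gamma_h\circ F)\le\theta-2g\max\{h,0\}$, and (5) follows again.

Assume that $\mathbb E\sqrt N<\infty$, where expectations are under uniform $U_i$. Define

$$S_k=\sum_{i\le k}H'(U_i),\qquad\Lambda_k=\prod_{i\le k}\big(1+hH'(U_i)\big).$$

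The procedure stops under every distribution, so $\mathbb E\Lambda_N=1$ and $\Psi(h)=\mathbb E[\mathbf 1_{\{L\le\theta\}}\Lambda_N]$. Fix $k$ and let $p_k(h)=\mathbb E[\mathbf 1_{\{L\le\theta\}}\Lambda_{N\wedge k}]$. This is a polynomial with $p_k(0)=\Psi(0)$. Since $\mathbb E\Lambda_{N\wedge k}=1$ as well,

$$|\Psi(h)-p_k(h)|\le2\,\mathbb E(\Lambda_{N\wedge k}-\Lambda_N)_+.$$

For small $|h|$ we have $\Lambda_{N\wedge k}\le2$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and then $\min\{1,u\}\le\sqrt u$, we obtain on $\{N>k\}$

$$(\Lambda_k-\Lambda_N)_+\le2\min\{1,\ |h||S_N-S_k|+Ch^2N\}\le C|h|\big(|S_N-S_k|+\sqrt N\big).$$

The variables $H'(U_i)$ are bounded and centered. Property 2 therefore gives $|\Psi(h)-p_k(h)|\le C|h|\,\mathbb E[\sqrt N\mathbf 1_{\{N>k\}}]$, with $C$ independent of $k$. The second difference of $p_k$ is $O(h^2)$. Dividing (5) by $|h|$, letting $h\to0$, and then letting $k\to\infty$ gives $2cg\le0$, a contradiction. □

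### 4.3 Proof of Theorem 1(b)

**A direction along which the IQM is nearly constant.** Near each $\tau$, the measure $\nu$ has a positive Lipschitz density. Call its values at $1/4$ and $3/4$, respectively, $b$ and $b'$. Choose a Lipschitz $H$ with $H(0)=H(1)=0$, with $H=1$ near $1/4$ and $H=\sqrt{b/b'}$ near $3/4$, and with $\int_{(1/4,3/4)}H\,d\nu=0$.

For small $h$, the function

$$\operatorname{cl}(t+hH(t))-\operatorname{cl}(t)-hH(t)\mathbf 1_{\{1/4<t<3/4\}}$$

consists of a positive triangle of area $h^2/2$ next to $1/4$ and a negative triangle of area $h^2b/(2b')$ next to $3/4$. Their $\nu$-integrals cancel up to $O(|h|^3)$. By (4), the perturbation $t+hH(t)$ changes the IQM by $O(|h|^3)$.

**Adding a ripple.** Let $r=n^{-1/2}$, $d=\lceil2\log_2n\rceil$, and $\alpha=n^{-5/4}/d^2$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\psi(t)=\alpha\cos\Big(\frac{\pi d(t-1/4)}r\Big)\chi\Big(\frac{t-1/4}r\Big),\qquad\Gamma_h(t)=t+hH(t)+\psi'(t).$$

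Then $|\psi'|\le Cn^{-3/4}$, $|\psi''|\le Cn^{-1/4}$, and $\int(\psi'')^2\le C/n$. For large $n$ and $0\le h\le r$, $\Gamma_h$ is a CDF with density in $[1/2,2]$.

The ripple adds $\psi'(t)\mathbf 1_{\{t>1/4-h\}}$ to the integrand in (4), apart from an error of size $O(n^{-3/4})$ on an interval of length $O(n^{-3/4})$. Replacing the density of $\nu$ by $b$ on the support of $\psi$ costs $O(n^{-3/4}r^2)$. Thus

$$\operatorname{IQM}(\Gamma_h\circ F)-\theta=2b\alpha\cos(\pi dh/r)+O(n^{-3/2}).$$

At $h_i=ir/d$, for $i=0,\dots,d$, the right side has sign $(-1)^i$ and magnitude at least $b\alpha$ when $n$ is large. Writing $\Psi(h)=\Psi(\Gamma_h\circ F)$, (3) gives

$$\Big|2^{-d}\sum_{i=0}^d(-1)^i\binom di\Psi(h_i)\Big|\ge cb\alpha.\tag{6}$$

**The first $n$ runs cannot produce this oscillation.** Let $\xi_h=hH'+\psi''$, and let

$$\Psi_n(h):=\mathbb E\Big[\mathbf 1_{\{L\le\theta,\,N\le n\}}\prod_{i\le n}\big(1+\xi_h(U_i)\big)\Big],$$

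where the $U_i$ are uniform. This is a polynomial in $h$. For complex $|h|\le2r$, we have $\int\xi_h=0$ and $\int|\xi_h|^2\le C/n$. The Cauchy–Schwarz inequality then gives $|\Psi_n(h)|\le(1+C/n)^{n/2}\le C'$.

By Cauchy's estimate, $|\Psi_n^{(d)}|\le C'd!/r^d$ on $[0,r]$. The $d$-th difference of $\Psi_n$ with step $r/d$ is therefore at most $C'd!/d^d\le C'$ in magnitude. So $\Psi_n$ contributes at most $C'2^{-d}\le C'n^{-2}$ to (6).

Since $0\le\Psi(h)-\Psi_n(h)\le\Pr_{\Gamma_h\circ F}(N>n)$, for large $n$ some $h_i$ satisfies

$$\Pr\nolimits_{\Gamma_{h_i}\circ F}(N>n)\ge cb\alpha/2.$$

**Returning to $F$.** For each fixed $p\ge2$, $\int(1+\xi_{h_i})^p\le1+C_p/n$. The likelihood ratio of the first $n$ runs thus has bounded $p$-th moment. Hölder's inequality gives $\alpha\le C_p'\Pr_F(N>n)^{1-1/p}$. Since $p$ is arbitrary, the result follows. □

### 4.4 Proof of Theorem 2

Write $\Pr_U$ for probability under uniform runs. The distributions with density proportional to $e^{sx}$ on $[0,1]$, for $s\in\mathbb R$, are smooth and have densities bounded below. Their IQMs fill $(0,1)$.

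**$L$ has no atoms in $(0,1)$.** Fix $t\in(0,1)$ and take $F$ from this family with IQM $t$. Mixing $F$ with a point mass at $0$, with weight $s>0$, gives a CDF $G_s$ with IQM below $t$. Hence $\Pr_{G_s}(L<t)\ge1-\delta$. Coupling the runs shows that, for every $n$,

$$|\Pr\nolimits_{G_s}(L<t)-\Pr\nolimits_F(L<t)|\le ns+\Pr\nolimits_F(N>n).$$

Therefore $\Pr_F(L<t)\ge1-\delta=\Pr_F(L\le t)$, so $\Pr_F(L=t)=0$. Absolute continuity on each event $\{N=n\}$ gives $\Pr_U(L=t)=0$.

**Choosing $\theta$.** Because $L$ is informative, there are $k$ and $a\in(0,1)$ with $\Pr_U(N\le k,\ a<L<1)>0$. For a sufficiently short closed interval $I\subset(0,a)$ of positive length, the measure

$$\mu(\cdot):=\Pr\nolimits_U\big(L\in\cdot\cap(a,1),\ N\le k,\ X_1,\dots,X_k\notin I\big)$$

is nonzero and has no atoms. The quantile function of its normalization is monotone, so it has a finite derivative at some point of $(0,1)$. Let $\theta\in(a,1)$ be its value there. Then both $\mu((\theta-r,\theta])$ and $\mu((\theta,\theta+r])$ are at least $cr$, for some $c>0$ and all small $r$.

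**Choosing $F$.** Suppose that $F$ has IQM $\theta$ and density at least $c_0>0$ on $[0,1]\setminus I$. Every $G$ in the definition of responsiveness satisfies $\Pr_G(L\in\cdot)\ge(c_0/2)^k\mu$. So $L$ is responsive at $F$.

The family above contains a smooth such $F$. For one with a gap, put mass $1/4$ uniformly to the left of $I$, and mass $3/4$ with density proportional to $e^{sx}$ to the right of $I$. As $s$ varies, the IQM fills $(\max I,1)$, which contains $\theta$. □

## 5 Confidence Intervals with Exact Coverage

### 5.1 An Estimator with a Known Error Distribution

Let $Z$ be standard normal, and let $Z'$ be an independent standard logistic random variable.

**Theorem 3 (Exact Error Distribution).** *For all $\epsilon,\eta\in(0,1]$ there is a procedure with output $\hat\theta$ such that:*

*(a) For every $F\in\mathcal F$, $\hat\theta-\operatorname{IQM}(F)$ has the distribution of $\epsilon(Z+\eta Z')$.*

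*(b) For every $F\in\mathcal F$ and $n\ge1$, $\Pr_F(N>n)\le C/(\epsilon\sqrt n)$, where $C$ depends only on $\eta$.*

*(c) For every regular $F$, $\Pr_F(N>n)=O(n^{-5/4})$ as $n\to\infty$.*

*(d) For every regular $F$ and fixed $\eta$, $\epsilon^2\,\mathbb E_FN\to\sigma^2(F)+\eta$ as $\epsilon\to0$.*

**Corollary 1.** *Let $q_p$ be the $p$-quantile of $Z+\eta Z'$. For every $\delta\in(0,1)$ and $F\in\mathcal F$, the lower bound $\hat\theta-\epsilon q_{1-\delta}$, the upper bound $\hat\theta+\epsilon q_{1-\delta}$, and the interval $\hat\theta\pm\epsilon q_{1-\delta/2}$ each have coverage exactly $1-\delta$.*

This lower bound is responsive at every $F$, so Theorems 1 and 3 together give the table in Section 1. Running the procedure independently for two algorithms also gives an exact interval for the difference of their IQMs.

### 5.2 The Procedure

From here on, $C$ denotes a constant that depends only on $\eta$. A sample size $n$ is *allowed* if it is a multiple of $8$ and $n\epsilon^2\ge\eta$.

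**Main idea:** After $n$ runs, we would like to estimate the IQM and add just enough noise to bring the error to the target law. This is only approximately correct, so we withhold a small amount of probability and spend it later on corrections. The amount withheld depends on how far the empirical quantile function is from linear near the quartiles.

**Center and noise.** For the empirical CDF $G$ of $n$ points, define

$$A(G):=2\operatorname{IQM}(G)-\big(\text{average IQM over all subsets of }n/2\text{ of the points}\big),$$

a bias correction in the manner of Quenouille (1949). Let $w_n(G):=(\epsilon^2-\sigma^2(G)/n)_+$. For $w\ge0$, let $g_w$ be the density of $\sqrt wZ+\eta\epsilon Z'$.

**Roughness.** For $G\in\mathcal F$, let $\operatorname{gr}(G):=\{(x,u):x\in[0,1],\ G(x-)\le u\le G(x)\}$. A triple $(a,b,\beta)$ with $b,\beta\ge0$ is a *fit* of $G$ at level $\tau$ and scale $n$ if

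$$|x-a-b(u-\tau)|\le\beta\big(1+n(u-\tau)^2\big)\qquad\text{for all }(x,u)\in\operatorname{gr}(G).\tag{7}$$

Its *cost* is $\beta+(1+b)\kappa_n$, where $\kappa_n:=n^{-3/4}+(n\epsilon)^{-1}$. Let $B_n(G)$ be the sum, over both $\tau$, of the infimum of the costs of fits. This resembles the flatness numbers of Jones (1990), and $n^{-3/4}$ is the scale of the remainder in the quantile representation of Bahadur (1966).

**Envelopes.** For a constant $M$ chosen below, define

$$\pi_n(G):=\frac{B_n(G)+(\sigma^2(G)-n\epsilon^2)_+}{\epsilon\sqrt n},\qquad\ell_n(y;G):=\frac{g_{w_n(G)}(y-A(G))}{1+M\pi_n(G)}.$$

The next two lemmas are proved in Supplementary Sections 8–10.

**Lemma 1.** *There is an integer $M\ge\max\{2,1/\eta\}$, depending only on $\eta$, with the following property. Let $n$ be allowed and $m=M^2n$. Let $G$ be the empirical CDF of any $m$ points in $[0,1]$, and $G_n$ that of a uniformly random subset of $n$ of them. Then $\mathbb E\,\ell_n(y;G_n)\le\ell_m(y;G)$ for all $y\in\mathbb R$.*

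**Lemma 2.** *For allowed $n$ and all $G\in\mathcal F$, $\pi_n(G)\le C/(\epsilon\sqrt n)$. If $F$ is regular, then $\mathbb E_FB_n(F_n)\le C_F\kappa_n$, with $C_F$ independent of $n$ and $\epsilon$.*

**Stopping rule.** Draw $\lceil1/\epsilon\rceil$ pilot runs, compute the value $\hat\sigma^2$ of (2) for their empirical CDF, and set them aside. Let $n_0$ be the least multiple of $8$ that is at least $(\hat\sigma^2+\eta)/\epsilon^2$, and let $n_j=M^{2j}n_0$. At stage $j=0,1,\dots$:

1. Enlarge the main sample to $n_j$ runs, and let $f_j:=\ell_{n_j}(\cdot\,;F_{n_j})$.
2. Let $\bar f_j$ be the average of $\ell_{n_{j-1}}$ over all subsets of $n_{j-1}$ of these runs, with $\bar f_0:=0$.
3. Stop with probability $\int(f_j-\bar f_j)\big/\big(1-\int\bar f_j\big)$. On stopping, draw $\hat\theta$ from the density proportional to $f_j-\bar f_j$.

The last step is well defined, because $\bar f_j\le f_j$ by Lemma 1 and $\int f_j<1$.

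### 5.3 Proof of Theorem 3

Condition on the pilot runs. We claim that

$$\Pr\big(\text{stop by stage }j,\ \hat\theta\in dy\ \big|\ F_{n_j}\big)=f_j(y)\,dy.\tag{8}$$

This is immediate for $j=0$. Given $F_{n_j}$, the first $n_{j-1}$ runs form a uniformly random subset, in random order. By induction, the earlier stages therefore contribute $\bar f_j(y)\,dy$, and stage $j$ is reached with conditional probability $1-\int\bar f_j$. Its decision uses only $F_{n_j}$ and fresh randomness, so it contributes $(f_j-\bar f_j)(y)\,dy$. This proves (8).

Integrating (8) and applying Lemma 2 gives

$$\Pr(\text{continue past stage }j)\le M\,\mathbb E\pi_{n_j}(F_{n_j})\le\frac C{\epsilon\sqrt{n_j}}.\tag{9}$$

**Part (b).** The pilot and stage $0$ together use at most $12/\epsilon^2$ runs. If $n\ge24/\epsilon^2$, the last stage that fits within $n$ total runs has $n_j\ge n/(2M^2)$, and (9) applies. For smaller $n$, the claim holds after enlarging $C$. In particular, $N$ is finite almost surely.

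**Part (a).** By (1), the Glivenko–Cantelli theorem, and Lemma 4(a) below, $A(F_{n_j})\to\operatorname{IQM}(F)$ almost surely. Also $w_{n_j}\to\epsilon^2$ and $\pi_{n_j}\to0$. The densities $g_w$ are bounded uniformly in $w$, so $\mathbb Ef_j(y)\to g_{\epsilon^2}(y-\operatorname{IQM}(F))$. By (8), this increasing limit is the density of $\hat\theta$.

**Part (c).** For $j\ge1$ we have $n_j\epsilon^2\ge1$, so the variance term in $\pi_{n_j}$ vanishes. For regular $F$, (9) and Lemma 2 bound the probability of continuing past stage $j$ by a constant, independent of $j$ and $\epsilon$, times

$$\epsilon^{-1}n_j^{-5/4}+\epsilon^{-2}n_j^{-3/2}.\tag{10}$$

We pass from $n_j$ to general $n$ as in part (b).

**Part (d).** For regular $F$, the empirical quartiles converge, so $\sigma^2(F_n)\to\sigma^2(F)$ almost surely. Hence $\epsilon^2\mathbb En_0\to\sigma^2(F)+\eta$. The pilot uses $O(1/\epsilon)$ runs.

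Continuing past stage $j$ adds at most $M^2n_j$ runs. The terms (10), multiplied by $M^2n_j$ and summed over $j\ge0$, total $O(1/\epsilon)$ because $n_0\ge\eta/\epsilon^2$. The variance term occurs only at stage $0$, where it contributes at most

$$C\epsilon^{-2}\,\mathbb E\big(\sigma^2(F_{n_0})-\hat\sigma^2\big)_+=o(\epsilon^{-2}).\qquad\square$$

## 6 Asymptotic Comparisons

For smooth $F$, we compare two-sided intervals by the limit of the half-width times the square root of the expected number of runs. Let $z_p$ be the standard normal $p$-quantile. The DKW bounds shift the window in (1) by $\sqrt{\ln(2/\delta)/(2n)}$, which gives the second row below.

| Method | Coverage | Limit |
|---|---|---|
| Normal approximation | asymptotic | $z_{1-\delta/2}\,\sigma(F)$ |
| Burushkina & Thomas (2026) | at least $1-\delta$ | $\sqrt{2\ln(2/\delta)}\,(Q_3-Q_1)$ |
| Corollary 1 | exactly $1-\delta$ | $q_{1-\delta/2}\sqrt{\sigma^2(F)+\eta}$ |

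The third limit tends to the first as $\eta\to0$. For uniform scores, $\sigma^2=1/6$ and $Q_3-Q_1=1/2$. At $\delta=0.05$ the first two limits are then $0.80$ and $1.36$, a factor of about $2.9$ in runs. The one-sided 95% DKW bound lies asymptotically $\sqrt{3\ln20}\approx3.0$ standard errors below the estimate, which gives the coverage quoted in Section 1.

## 7 Discussion

For smooth distributions, exact coverage has an arbitrarily small first-order cost in expected runs, but it requires occasional very long experiments. Truncating our procedure after $n$ runs changes its coverage by at most $\Pr_F(N>n)$.

Theorem 3 establishes what is possible, and is not yet a method for experiments with a handful of runs. We have not computed $M$ or studied how to evaluate the subset averages efficiently. Our lower bounds concern exact one-sided bounds, and hence equal-tailed intervals. They do not address intervals for which only the total error probability is exact. We also leave open whether the moment of order exactly $5/4$ can be finite at all smooth distributions.

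Theorem 3(a) cannot be extended to all distributions on $\mathbb R$. Under a point mass at $0$, any procedure stops within some $k$ runs, with output in some bounded set, with probability $p>0$. Under equal masses at $0$ and $t$, the same event has probability at least $2^{-k}p$, although the IQM is $t/2$. Letting $t\to\infty$ rules out a common error distribution.

## References

Agarwal, R., Schwarzer, M., Castro, P. S., Courville, A., & Bellemare, M. G. (2021). Deep reinforcement learning at the edge of the statistical precipice. *NeurIPS*.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.*

Burushkina, A., & Thomas, P. S. (2026). Confidence intervals for the interquartile mean. *Reinforcement Learning Journal*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., & Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Chow, Y. S., & Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.*

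Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.*

Goldstein, L., & Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*

Gribkova, N., & Helmers, R. (2008). On the M fewer than N bootstrap approximation to the trimmed mean. CWI report.

Hirano, K., & Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.

Holtz, O., Nazarov, F., & Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.*

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.*

Keane, M. S., & O'Brien, G. L. (1994). A Bernoulli factory. *ACM TOMACS*.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., & Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*.

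Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*

Ming, J., Ramdas, A., Shen, Y., Wang, R., & Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Nacu, Ş., & Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*

Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *JRSS B*.

Snell, J., Zollo, T., Deng, Z., Pitassi, T., & Zemel, R. (2023). Quantile risk control. *ICLR*.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*

Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.*

Zieliński, R., & Zieliński, W. (2005). Best exact nonparametric confidence intervals for quantiles. *Statistics*.

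# Supplementary Materials

Throughout, $n$ and $m\ge2n$ are allowed sample sizes. Let $G$ be the empirical CDF of fixed points $z_1\le\dots\le z_m$ in $[0,1]$, and $G_n$ that of a uniformly random subset of $n$ of them. **No constant depends on $m$**, which lets us choose $M$ last.

Write $B=B_n(G)$ and $\pi=\pi_n(G)$. A fit at scale $n$ is also a fit at scale $m$, with no larger cost. The triple $(0,0,1)$ is always a fit. Therefore

$$\kappa_n\le B\le C,\qquad B_m(G)\le B,\qquad\pi\le\frac C{\epsilon\sqrt n}\le C,\qquad\pi_m(G)\le\sqrt{n/m}\,\pi.\tag{11}$$

Fix fits $(a_\tau,b_\tau,\beta_\tau)$ of $G$ at scale $n$ with total cost at most $2B$. Since $\epsilon\sqrt n\ge\sqrt\eta$ and $n^{-1/2}\le\epsilon\sqrt n\,\kappa_n$,

$$\omega:=\sum_\tau\Big(\beta_\tau+\frac{1+b_\tau}{\sqrt n}\Big)\le C\epsilon\sqrt n\,B.\tag{12}$$

Let $v_i$ be $2\min\{\max\{z_i,Q_1\},Q_3\}$ minus its average over $i$, using the quartiles of $G$. Let $S$ be the average of the $v_i$ over the random subset. Then $\mathbb ES=0$, and

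$$S=-2\int_0^1(G_n-G)\mathbf 1_{\{1/4\le G<3/4\}}\,dx,\qquad s^2:=\operatorname{Var}S=\frac{\sigma^2(G)}n\cdot\frac{m-n}{m-1}.\tag{13}$$

## 8 The Effect of Subsampling

### 8.1 Stability of the Roughness

**Lemma 3.** *There are random variables $K\ge\sqrt n\|G_n-G\|_\infty$ and $Y\ge1+K$ such that, for every $t\ge1$, $\mathbb Ee^{tK}$ and $\mathbb EY^t$ are bounded in terms of $t$ alone, and:*

*(a) $B_n(G_n)\le3Y^3B$ and $B\le3Y^3B_n(G_n)$;*

*(b) $|\operatorname{IQM}(G_n)-\operatorname{IQM}(G)-S|\le C\epsilon Y^3B$;*

*(c) $|\sigma^2(G_n)-\sigma^2(G)|\le C\epsilon\sqrt n\,Y^2B$.*

*Proof.* Let $\Gamma(i/m)$ be the fraction of the selected indices that are at most $i$, and interpolate linearly. Then $G_n=\Gamma\circ G$. Moreover, $\operatorname{gr}(G_n)$ is the image of $\operatorname{gr}(G)$ under $(x,u)\mapsto(x,\Gamma(u))$, even when there are ties. With $D(u)=\Gamma(u)-u$, define

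$$K=\sqrt n\,\|D\|_\infty,\qquad Y=1+K+\max_\tau\sup_u\frac{n^{3/4}|D(u)-D(\tau)|}{1+n(u-\tau)^2}.$$

**Moments.** We compare with sampling with replacement, as in Hoeffding (1963). Draw $n$ indices with replacement, and extend the set of distinct indices uniformly to a subset of size $n$. By symmetry, given this subset, the expected empirical measure of the draws is uniform on it. Both $e^{tK}$ and $Y^t$ are convex in $D$. By Jensen's inequality, it suffices to bound them for sampling with replacement.

In that case $\Gamma$ agrees in distribution, on the grid $\{i/m\}$, with the empirical CDF of $n$ uniform variables. The grid contains both $\tau$, and the weight $1+n(u-\tau)^2$ changes by a bounded factor between adjacent grid points. So we may work with the uniform empirical CDF, for which Property 1 bounds $\mathbb Ee^{tK}$.

Next, take an interval of length at most $r$ with endpoint $\tau$, where $r\ge n^{-1/2}$. Condition on the binomial number of points in it and apply Property 1. This shows that the supremum of $|D(u)-D(\tau)|$ over the interval has $L^t$ norm at most $C_t\sqrt{r/n}$. Taking $r=2^j/\sqrt n$ bounds the $L^t$ norm of the last term of $Y$ by a constant times $\sum_{j\ge0}2^{j/2}4^{-j}$.

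**Part (a).** For $u'=\Gamma(u)$, the weights $1+n(u-\tau)^2$ and $1+n(u'-\tau)^2$ are within a factor $2Y^2$ of each other. Also,

$$x-\big(a-bD(\tau)\big)-b(u'-\tau)=\big[x-a-b(u-\tau)\big]-b\big(D(u)-D(\tau)\big).$$

Thus a fit of either CDF yields a fit of the other, with the same $b$ and with $\beta$ replaced by $2Y^2(\beta+bYn^{-3/4})$. The cost grows by a factor of at most $3Y^3$.

**Parts (b) and (c).** Consider the $x$ for which $(x,u)\in\operatorname{gr}(G)$ for some $u$ with $|u-\tau|\le K/\sqrt n$. By (7), they lie in an interval $I_\tau$ of length at most

$$2b_\tau K/\sqrt n+2\beta_\tau(1+K^2)\le2Y^2\omega.$$

The integrands for $\operatorname{IQM}(G_n)-\operatorname{IQM}(G)$ in (1) and for $S$ in (13) agree outside the two intervals $I_\tau$. Inside them, they differ by at most $CK/\sqrt n$. With (12), this proves (b).

Both $Q_G(\tau)$ and $Q_{G_n}(\tau)$ lie in $I_\tau$. In (2), replacing $G$ by $G_n$ therefore changes the domain by area at most $CY^2\omega$. It changes the integrand by at most $2K/\sqrt n\le2Y\omega$. With (12), this proves (c). □

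### 8.2 Proof of Lemma 2

The first claim follows from the fit $(0,0,1)$, as in (11).

If $F$ is regular, then $(Q_F(\tau),b_\tau,C_F/n)$ is a fit at scale $n$ for a suitable $C_F$, where $b_\tau$ is the slope in the definition of regularity. Enlarging $C_F$ gives $B_n(F)\le C_F\kappa_n$.

Applying Lemma 3(a) conditionally on $F_m$ gives $\mathbb EB_n(F_n)\le C\,\mathbb EB_n(F_m)$. Each $(x,u)\in\operatorname{gr}(F_m)$ has a counterpart $(x,u')\in\operatorname{gr}(F)$ with $|u-u'|\le\|F_m-F\|_\infty$. Hence any fit of $F$, with $\beta$ increased by any positive amount, almost surely fits $F_m$ for all large $m$. So $\limsup_mB_n(F_m)\le B_n(F)$. Since $B_n$ is bounded, letting $m\to\infty$ completes the proof. □

## 9 Bias of the Corrected Estimate

**Lemma 4.** *(a) For the empirical CDF $G'$ of any allowed number $k$ of points in $[0,1]$,*

$$|A(G')-\operatorname{IQM}(G')|\le C\min\{k^{-1/2},\ \epsilon B_k(G')\}.$$

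*(b) $|\mathbb EA(G_n)-A(G)|\le CB/\sqrt n$.*

*Proof.* Let $j\in[n/2,m]$ be a multiple of $4$, and let $\mu_j$ be the average IQM over all subsets of $j$ of the points $z_i$. Let $J_\tau$ be the $\tau j$-th smallest element of a uniformly random $(j-1)$-subset of $\{1,\dots,m-1\}$, and set $T_\tau=J_\tau/m$.

Given that index $i$ is selected, it is among the lowest $\tau j$ selected indices with probability $\Pr(J_\tau\ge i)$. Summing over $i$ gives

$$\mu_j=2\,\mathbb E\int_0^{T_{3/4}}Q_G-2\,\mathbb E\int_0^{T_{1/4}}Q_G.$$

The variable $T_\tau$ is distributed as the fraction of red balls in a Pólya urn grown to $m$ balls from $j$ balls, $\tau j$ of them red. In particular, it is a conditional expectation of a $\operatorname{Beta}(\tau j,(1-\tau)j)$ variable, and

$$\mathbb ET_\tau=\tau,\qquad\operatorname{Var}T_\tau=\frac3{16}\cdot\frac{m-j}{m(j+1)},\qquad\mathbb E(T_\tau-\tau)^4\le\frac C{j^2}.$$

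Integrate (7) from $\tau$ to $T_\tau$ and take expectations. The term in $a_\tau$ vanishes, and the term in $b_\tau$ equals $b_\tau\operatorname{Var}(T_\tau)/2$. The remainder is at most $\beta_\tau\mathbb E(|T_\tau-\tau|+n|T_\tau-\tau|^3)\le C\beta_\tau/\sqrt n$. Hence, with $\gamma=\frac3{16}(b_{3/4}-b_{1/4})$,

$$\mu_j=\operatorname{IQM}(G)+\gamma\Big(\frac1j-\frac1m\Big)+O\Big(\sum_\tau\Big(\frac{\beta_\tau}{\sqrt n}+\frac{b_\tau}{n^2}\Big)\Big).\tag{14}$$

This derivation holds for any fits and any $n\le m$.

For (a), apply (14) to $G'$ with $n=m=k$ and $j=k/2$. The fits $(0,0,1)$ give the first bound. Fits of total cost at most $2B_k(G')$ give the second, by (12).

For (b), note that $\mathbb EA(G_n)=2\mu_n-\mu_{n/2}$ and $A(G)=2\mu_m-\mu_{m/2}$. By (14), both equal $\operatorname{IQM}(G)-\gamma/m+O(B/\sqrt n)$. □

## 10 Comparing Successive Envelopes

### 10.1 Comparing the Densities

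The first three derivatives of the logistic density are bounded by a constant times the density. Convolution preserves this, so $|g_w^{(i)}|\le C\epsilon^{-i}g_w$ for $i\le3$. Since also $\partial_wg_w=g_w''/2$,

$$g_{w'}(y')\le g_w(y)\exp\big(C|y'-y|/\epsilon+C|w'-w|/\epsilon^2\big).\tag{15}$$

**Lemma 5.** *For every $y\in\mathbb R$, the ratio*

$$W:=\frac{g_{w_n(G_n)}(y-A(G_n))}{g_{w_m(G)}(y-A(G))}$$

*satisfies $|\ln W|\le C(1+K)$ and $\mathbb EW\le1+C\pi$.*

*Proof.* Put $z=y-A(G)$, $w=w_n(G)$, and $\rho=A(G_n)-A(G)-S$. Equations (1), (11), and (13) and Lemmas 3 and 4 give

$$|S|+|\rho|\le\frac{C(1+K)}{\sqrt n},\qquad|\rho|\le C\epsilon Y^3B,\qquad|\mathbb E\rho|\le\frac{CB}{\sqrt n}.\tag{16}$$

The bound on $\ln W$ follows from (15), since both variance parameters lie in $[0,\epsilon^2]$. We estimate the expected numerator, $\mathbb Eg_{w_n(G_n)}(z-S-\rho)$, in four steps.

**Replacing the variance parameter.** By Lemma 3(c), $|w_n(G_n)-w|/\epsilon^2\le\min\{1,CY^2\pi\}$. By (15) and (16), replacing $w_n(G_n)$ with $w$ changes the numerator by at most $C\pi Y^2e^{CK}g_w(z)$. This has expectation at most $C\pi g_w(z)$.

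**Removing $\rho$.** Taylor's theorem, (15), and (16) give

$$|g_w(z-S-\rho)-g_w(z-S)+\rho g_w'(z)|\le\frac{C|\rho|(|S|+|\rho|)}{\epsilon^2}e^{CK}g_w(z)\le C\pi Y^4e^{CK}g_w(z).$$

Also $|\mathbb E\rho|\,|g_w'(z)|\le C\pi g_w(z)$. So removing $\rho$ changes the expectation by at most $C\pi g_w(z)$.

**Replacing $S$ by a normal variable.** We use a zero-bias coupling, as in Goldstein & Reinert (1997). Let $\mathbf 1_i$ indicate that index $i$ is selected. Since $\sum_iv_i=0$,

$$S=\frac1{2nm}\sum_{i\ne j}(v_i-v_j)(\mathbf 1_i-\mathbf 1_j).$$

Let $S_{ij}$ be $1/n$ times the sum of the values $v_l$ over a uniformly random $(n-1)$-subset avoiding $i$ and $j$. Let $p$ be the probability that $i$ is selected and $j$ is not. For smooth $\phi$,

$$\mathbb E[S\phi(S)]=\frac p{2nm}\sum_{i\ne j}(v_i-v_j)\,\mathbb E\big[\phi(S_{ij}+v_i/n)-\phi(S_{ij}+v_j/n)\big].$$

Write each difference as an integral of $\phi'$. The right side becomes a nonnegative combination of values of $\phi'$, and taking $\phi(u)=u$ shows that the total weight is $s^2$.

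Order the indices at random. The first $n$ indices, and the first $n-1$ indices other than $i$ and $j$, differ in at most three elements. Hence there is a variable $S^*$ with $|S^*-S|\le8/n$ and $\mathbb E[S\phi(S)]=s^2\mathbb E\phi'(S^*)$ for all smooth $\phi$.

Now take $\phi(u)=g_w(z-u)$, and let $Z$ be independent of $(S,S^*)$. Differentiating $\mathbb E\phi(\sqrt tS+\sqrt{1-t}\,sZ)$ in $t$ gives

$$\mathbb E\phi(S)-\mathbb E\phi(sZ)=\frac{s^2}2\int_0^1\mathbb E\big[\phi''(\sqrt tS^*+\sqrt{1-t}\,sZ)-\phi''(\sqrt tS+\sqrt{1-t}\,sZ)\big]dt.$$

By (15), $s^2\le1/n$, and the exponential moments of $K$ and $Z$, this has magnitude at most $Cn^{-2}\epsilon^{-3}g_w(z)$. Since $B\ge1/(n\epsilon)$, that is at most $C\pi g_w(z)$. Finally, $\mathbb E\phi(sZ)=g_{w+s^2}(z)$.

**Matching the variances.** By (13),

$$|w+s^2-w_m(G)|\le\big(\sigma^2(G)/n-\epsilon^2\big)_++n^{-2}\le C\epsilon^2\pi.$$

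Since $\pi\le C$, (15) gives $g_{w+s^2}(z)\le(1+C\pi)g_{w_m(G)}(z)$. It also gives $g_w(z)\le Cg_{w_m(G)}(z)$. Combining the four steps yields $\mathbb EW\le1+C\pi$. □

### 10.2 Proof of Lemma 1

We first show that a subsample cannot hide the penalty of the full sample:

$$\pi\le V\pi_n(G_n),\qquad\text{where }V:=CY^5.\tag{17}$$

If $n\epsilon^2\ge1$, the variance terms vanish, and (17) follows from Lemma 3(a). Otherwise, Lemma 3(c) gives

$$(\sigma^2(G)-n\epsilon^2)_+\le(\sigma^2(G_n)-n\epsilon^2)_++CY^2B,$$

and Lemma 3(a) again yields (17).

By Lemmas 3 and 5 and by (11), there are constants depending only on $\eta$ such that

$$\mathbb EW\le1+C_1\pi,\qquad\frac{\mathbb E[WV]}{\mathbb EW}\le C_2,\qquad\pi\le C_3.$$

The function $v\mapsto v/(v+M\pi)$ is increasing and concave. Apply Jensen's inequality under the probability measure with density $W/\mathbb EW$:

$$\mathbb E\frac W{1+M\pi_n(G_n)}\le\mathbb E\frac{WV}{V+M\pi}\le\frac{1+C_1\pi}{1+M\pi/C_2}.$$

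Choose an integer $M\ge\max\{2,\ 1/\eta,\ C_2(1+C_1+C_1C_3)\}$. Then $(1+C_1\pi)(1+\pi)\le1+M\pi/C_2$, so the last expression is at most $1/(1+\pi)$.

For $m=M^2n$, (11) gives $M\pi_m(G)\le\pi$. Therefore

$$\mathbb E\frac W{1+M\pi_n(G_n)}\le\frac1{1+M\pi_m(G)}.$$

Multiplying by $g_{w_m(G)}(y-A(G))$ gives $\mathbb E\,\ell_n(y;G_n)\le\ell_m(y;G)$. □
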